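# List Update with Prediction: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In List Update with prediction, an online algorithm should pay at most $1+\epsilon$ times the cost of a predicted sequence of lists, and should remain competitive when the prediction is bad. Azar, Lewkowicz and Suriyanarayana obtained randomized robustness $O(1/\epsilon^2)$ when the prediction makes no paid swaps, and $O(1/\epsilon^4)$ when its paid swaps cost at most the optimum.

We improve both bounds to $O(\log(1/\epsilon))$ and give a deterministic algorithm with robustness $O(1/\epsilon)$. We then remove the restriction on the prediction, and obtain robustness $O(1/\epsilon)$ with randomization and $O(1/\epsilon^{3/2})$ without it. We prove that all four bounds are optimal up to constant factors.

## Introduction

In the **List Update** problem, $n$ elements are kept in a list and are requested one at a time. Accessing the element at position $i$ costs $i$, after which it may be moved forward for free. Two adjacent elements may be swapped at a cost of 1 at any time, including between the arrival of a request and its access. All algorithms start from the same list. Move to Front ($MTF$) pays at most twice the offline optimum $OPT$ on every sequence (Sleator and Tarjan 1985).

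Azar, Lewkowicz and Suriyanarayana (2025) asked how much of this worst-case guarantee must be given up in order to nearly match a prediction. We determine the answer up to constant factors.

### The Prediction and Its Measurement

The prediction $PRED$ is an arbitrary way of serving the request sequence $\sigma$. Its moves for each request are revealed together with that request. We write $A(\sigma)$ for the cost of an algorithm $A$.

**Definition 0.1.** $ALG$ is *$\beta$-smooth* if $\mathbb E[ALG(\sigma)]\le\beta\cdot PRED(\sigma)$, and *$\alpha$-robust* if $\mathbb E[ALG(\sigma)]\le\alpha\cdot OPT(\sigma)$. Both inequalities must hold for every list length, every sequence and every permitted prediction.

As in the work of Azar et al., no additive terms are allowed.

### Our Results

The table gives the optimal robustness of $(1+\epsilon)$-smooth algorithms.

| Paid swaps of $PRED$ | Previous upper bound (randomized) | Randomized | Deterministic |
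|---|---|---|---|
| None | $O(1/\epsilon^2)$ | $\Theta(\log(1/\epsilon))$ | $\Theta(1/\epsilon)$ |
| At most $OPT(\sigma)$ | $O(1/\epsilon^4)$ | $\Theta(\log(1/\epsilon))$ | $\Theta(1/\epsilon)$ |
| Arbitrary | $2^{O(1/\epsilon)}$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon^{3/2})$ |

This answers the three questions left open by Azar et al.

- In their setting, a deterministic $O(1/\epsilon)$-robust algorithm exists. For arbitrary predictions it does not.
- In their setting, randomization improves exponentially on $1/\epsilon$. For arbitrary predictions, $1/\epsilon$ is the right order.
- Allowing $O(OPT(\sigma))$ paid swaps does not change the order of the robustness, but allowing arbitrarily many does.

The first two rows rest on an observation: a prediction with few paid swaps stays within $O(OPT(\sigma))$ swaps of the initial list, however much it pays for accesses. Leaving it and returning later is therefore cheap, and the moment to leave can be chosen as in ski rental.

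An arbitrary prediction can push important elements far back, and our main task is to follow it without doing the same. We divide the list into zones and let only a few elements cross each boundary. A requested element that a boundary holds back is compensated by jumping ahead inside its own zone. A potential function shows that these jumps cost almost nothing.

### Previous Work

The closest work is that of Azar, Lewkowicz and Suriyanarayana (2025), who proved the first two previous bounds in the table. They also gave lower bounds of $\Omega(1/\epsilon)$ for deterministic algorithms and $\Omega(\log(1/\epsilon))$ for randomized ones, the latter in the model where position $i$ costs $i-1$. We take from them the idea of bounding the position of every element while controlling its inversions with the prediction. Angelopoulos et al. (2020) study a different model, in which untrusted advice selects one of three classical algorithms.

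List Update is a metrical task system, so general methods for combining algorithms apply to it. The randomized method of Blum and Burch (2000), used for predictions by Antoniadis et al. (2020), has an additive term that grows with the diameter, here $\Theta(n^2)$. Without additive terms, Christianson, Shen and Wierman (2023) obtain robustness $2^{O(1/\epsilon)}$ and show that exponential dependence is necessary for general task systems. Ali (2026) sharpens the exponent.

Several of our tools are known. Giving a predictive algorithm a budget in each doubling phase appears, for example, in (Eliáš et al. 2024). Thresholds with geometrically growing probabilities come from ski rental (Karlin et al. 1994; Kumar, Purohit, and Svitkina 2018). Inversion potentials go back to Sleator and Tarjan (1985), and accounting by pairs to Bentley and McGeoch (1985). Reingold and Westbrook (1996) replace free swaps by paid ones and introduce subset transfers, which line 5 of our Algorithm 2 adapts.

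## The Algorithm

We assume $0<\epsilon\le 1/2$ and name the elements $1,\dots,n$ by their initial positions. For a list $A$, let $A(e)$ be the position of $e$. Let $d(A,A')$ be the number of pairs that $A$ and $A'$ order differently, which is also the swap distance between them. Such pairs are *inverted*.

Let $e_t$ be the $t$-th request. Moving $e_t$ forward for free after its access costs the same as making that move by paid swaps before the access. Paid swaps after an access can be postponed to the next request. So, without increasing its cost, we may describe any algorithm by lists $A_0,A_1,\dots$, where step $t$ costs
$$d(A_{t-1},A_t)+A_t(e_t).$$
We do this throughout, and write $P_t$ for the lists of $PRED$.

Let $R_t=\{e_1,\dots,e_t\}$, and let $M_t$ be the cost of $MTF$ on the first $t$ requests. $MTF$ pays at least $e$ for the first request to $e$. Hence
$$\sum_{e\in R_t}e\le M_t\le 2\,OPT(\sigma).\tag{1}$$

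### The Algorithm and the Invariant

Our algorithm follows a deterministic online algorithm $Q$, which is either $PRED$ or a pre-processed version of it. It also uses a *clock*: a nondecreasing sequence $C_t\ge M_t$, where $C_t$ is known when request $t$ arrives. The *budget* $B_t$ is the least power of 4 that is at least $C_t$, and $B_0=1$. A *phase* is a maximal interval of steps with the same budget. We first state the invariant that $Q$ must satisfy.

**Definition 0.2.** Let $\phi\ge1$ and $\psi\ge4\phi$. We call $Q$ *$(\phi,\psi)$-tame* if for every $t$:

- $d(Q_t,Q_0)\le\psi B_t$.
- $\sum_{e\in U}Q_t(e)\le\phi B$ for every $B\ge B_t$ and every set $U$ with $\sum_{e\in U}e\le B$.

The second inequality bounds the cost of leaving $Q$, and the first bounds the cost of returning.

**Algorithm 1** (with a threshold $\theta$ chosen in advance)

In each phase, with budget $B$:

1. Move to the list that $Q$ held at the end of the previous phase.
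2. Copy $Q$ as long as its cost in this phase, including the current step, is at most $\theta B$.
3. Serve the remaining requests of the phase by the move-to-front rule, starting from the current list.

We charge line 1 to the previous phase.

### Smoothness and Robustness Analysis

In this subsection we establish the upper bounds in the first two rows of the table.

**Theorem 0.3.** *Let $s$ be the number of paid swaps of $PRED$, which need not be known in advance. There is a $(1+\epsilon)$-smooth randomized algorithm whose cost is always $O(\log(1/\epsilon))\cdot(OPT(\sigma)+s)$. There is a $(1+\epsilon)$-smooth deterministic algorithm whose cost is $O(1/\epsilon)\cdot(OPT(\sigma)+s)$.*

In the next two lemmas $Q$ is $(\phi,\psi)$-tame. We set $F=4\phi$, $\Delta=2\psi$ and $\rho=\Delta/F\ge2$.

**Lemma 0.4.** *Suppose $Q$ pays $pB$ in a phase with budget $B$. If $p\le\theta$, Algorithm 1 pays $pB$. Otherwise it pays at most $(F+\min\{p,\theta+\Delta\})B$.*

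*Proof.* The first claim is immediate. For the second, let $A$ be the list at the start of line 3, let $uB\le\theta B$ be the cost of line 2, and let $f$ be the cost of line 3.

During line 3, the elements already requested in that line form a prefix of both our list and the list of $MTF$, in the same order. A repeated request therefore costs both algorithms the same. A first request to $e$ costs us at most $A(e)$ plus the length of this prefix, and $MTF$ pays more than that length. By (1) and tameness, $f\le\phi B+B\le FB/2$.

To return to $Q$, we may go back to $A$ at a cost of at most $f$. From there, the final list of $Q$ is at distance at most $\min\{p-u,\Delta\}B$. Adding these costs proves the claim. □

**Lemma 0.5.** *Let $C$ be the final value of the clock. With a suitable fixed $\theta$, Algorithm 1 pays at most $(1+\epsilon)Q(\sigma)$ and at most $O(\phi/\epsilon+\psi)C$. With a suitable random $\theta$, it pays at most $(1+\epsilon)Q(\sigma)$ in expectation and always at most $O(\psi\lceil\log_\rho(1/\epsilon)\rceil)C$.*

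*Proof.* The budgets of all phases sum to less than $6C$. By Lemma 0.4, the total cost is at most $6(F+\theta+\Delta)C$. For the deterministic claim take $\theta=F/\epsilon$, and note that $p>\theta$ implies $F+p\le(1+\epsilon)p$.

For the randomized claim take $\theta=2\kappa\Delta$, where $\kappa$ is a positive integer with
$$\Pr[\kappa\le k]=\min\{1,\epsilon\rho^k\}\qquad(k\ge1).$$
Then $\kappa\le\lceil\log_\rho(1/\epsilon)\rceil$, which gives the worst-case bound.

Fix a phase, and let $k\ge0$ be the largest integer with $2k\Delta<p$. The algorithm reaches line 3 exactly when $\kappa\le k$. If $\kappa\le k-1$, then $\theta+\Delta<p-\Delta$. So the expected cost of the phase, divided by $B$, is at most
$$p+F\Pr[\kappa\le k]-\Delta\Pr[\kappa\le k-1].$$
For $k=0$ this equals $p$. For $k=1$ it is at most $p+\epsilon\Delta\le(1+\epsilon)p$. For $k\ge2$ it is at most $p$, because $\Pr[\kappa\le k]\le\rho\Pr[\kappa\le k-1]$. □

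*Proof of Theorem 0.3.* Let $s_t$ count the paid swaps that the original prediction makes before reaching $P_t$. Use the clock $C_t=M_t+s_t$.

Suppose $u<v$ and $v$ precedes $u$ in $P_t$. Then either the pair underwent a paid swap, or $v$ passed $u$ for free, in which case $v\in R_t$. By (1),
$$d(P_t,P_0)\le s_t+\sum_{v\in R_t}(v-1)\le B_t.$$
Moreover, $\sum_{e\in U}P_t(e)\le\sum_{e\in U}e+d(P_t,P_0)$ for every set $U$. Thus $PRED$ is $(2,8)$-tame. Apply Lemma 0.5 with $C\le2\,OPT(\sigma)+s$. □

### Pre-processing of $PRED$

We now allow arbitrary paid swaps and use the clock $C_t=M_t$. Fix a power of 4, $L\ge256$, and put
$$N_t=2\sqrt{LB_t},$$
which is a power of 2. We construct a deterministic algorithm $H$ that costs almost the same as $PRED$ and keeps each element $e$ within the first $2e+2N_t$ positions. Below, $H$ and $P$ also denote the current lists.

The list $H$ is divided into consecutive intervals $Y_h,Y_{h+1},\dots$, called *zones*. The first zone, $Y_h$, is the *head*. Initially $2^h=N_0$, the head holds the elements $e\le2^h$, and $Y_j=\{e:2^{j-1}<e\le2^j\}$ for $j>h$. For an element $e$, define:

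- $I(e)$, the number of elements in earlier zones that follow $e$ in $P$.
- $r(e)$, the number of elements in the zone of $e$ that precede $e$ in $P$.
- $J(e)$, the number of elements in the zone of $e$ that precede $e$ in $P$ and follow it in $H$.

So $I(e)$ measures how much the boundaries delay $e$, and $J(e)$ measures its compensation.

The algorithm keeps the set $R$ of requested elements, which we call *marked*. It also keeps a set $S\subseteq R$, which a newly marked element joins slightly later. Both are initially empty. When we speak of a *prefix* or of the *first* elements of a zone or its subsets, we always use the order of $P$.

**Definition 0.6.** A set $U$ is

- *dense* if $|U|\le L|U\cap R|$;
- *sparse* if it has no nonempty dense prefix, or equivalently, if for every $i$ its $i$-th marked element has at least $iL$ predecessors in $U$;
- *thin* if every prefix $V$ of $U$ satisfies $L|V\cap S|\le|V|$.

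The invariant is that all zones other than the head are sparse.

Sparse sets are thin. So are prefixes of thin sets and unions of disjoint thin sets. Within a zone, $I$ is nonincreasing in the order of $P$. If $U$ is a thin subset of a zone, summing over the prefixes $\{g\in U:I(g)\ge k\}$ therefore gives
$$\sum_{e\in U\cap S}I(e)\le\frac1L\sum_{g\in U}I(g).\tag{2}$$

To *advance* a subset of a zone is to move it to the front of that zone in $H$, keeping its internal order and the order of the rest. To *transfer* $U\subseteq Y_j$ is to advance it and then reassign it to $Y_{j-1}$. A *sweep* visits the zones from the last down to $Y_{h+1}$ and transfers the longest dense prefix of each, which may be empty.

**Algorithm 2** (the algorithm $H$)

Upon request $e=e_t$:

1. **While** $2^h<N_t$: transfer all of $Y_{h+1}$, rename the head $Y_{h+1}$, and increase $h$ by one.
2. Change $P$ from $P_{t-1}$ to $P_t$ by $d(P_{t-1},P_t)$ adjacent swaps. Sweep after each swap.
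3. Add $e$ to $R$, sweep, and then add $e$ to $S$.
4. **While** $r(e)<I(e)$: transfer the set consisting of the first $L-1$ elements of the zone of $e$ and the first marked element $f$ of that zone. Then sweep.
5. Let $G$ be the set of elements in the zone of $e$ that precede $e$ in both $H$ and $P$. Let $G'$ consist of the $\delta=\max\{0,I(e)-J(e)\}$ elements of $G$ that come last in $H$. Advance $(G\setminus G')\cup\{e\}$ and access $e$.

Line 4 terminates because elements only move to earlier zones, and $I=0$ in the head. Line 5 is well defined because $|G|=r(e)-J(e)\ge I(e)-J(e)$.

**Lemma 0.7.** *The invariant holds after every sweep and between requests. In every transfer, the transferred set is thin and the rest of its zone is sparse. Every set transferred outside line 1 is dense.*

*Proof.* The invariant holds initially, and lines 1 and 5 preserve it. Line 1 transfers a sparse set and leaves nothing behind.

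Consider a sweep that starts with all non-head zones thin. They remain thin, since only prefixes and disjoint unions are involved, apart from the remainder of each visited zone. That remainder is sparse by the maximality of the transferred prefix, and it receives no more elements during the sweep. So the sweep has the stated properties and restores the invariant.

It remains to check thinness before each sweep, assuming that the invariant held before the operation that triggers it. In line 2, a swap decreases the number of predecessors of the $i$-th marked element of a zone by at most one, so the zone is thin. In line 3, $S$ has not yet changed.

In line 4, $f$ has at least $L$ predecessors in its zone. The transferred set thus has $L$ elements, of which only the last is marked, so it is dense and thin. Every marked element left behind loses $L$ predecessors, exactly one of them marked, so the remainder is sparse. The receiving zone, unless it is the head, is a union of two disjoint thin sets. □

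**Lemma 0.8.** *During lines 2–5 of step $t$, for every $j\ge h$, the set $Y_h\cup\dots\cup Y_j$ contains all elements $e\le2^j$ and at most $N_t/4$ others. At most $N_t/(4L)$ marked elements lie outside the head. In particular, $H_t(e)\le2e+2N_t$ for all $e$.*

*Proof.* Elements never move to later zones. By (1), at most $B_t/N_t=N_t/(4L)$ marked elements are larger than $2^h=N_t$. An element larger than $2^j$ enters $Y_h\cup\dots\cup Y_j$ at most once, as part of a dense set of such elements. So at most $L\cdot N_t/(4L)$ have entered. For the last claim, take the least $j\ge h$ with $e\le2^j$. □

### Smoothness and Robustness Analysis for Arbitrary Paid Swaps

We now prove the upper bounds in the last row of the table.

**Theorem 0.9.** *For arbitrary predictions, there is a $(1+\epsilon)$-smooth and $O(1/\epsilon)$-robust randomized algorithm, and a $(1+\epsilon)$-smooth and $O(1/\epsilon^{3/2})$-robust deterministic algorithm.*

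We bound the cost of $H$ with the potential
$$\Phi=d(H,P)-2\sum_{e\in S}\min\{I(e),J(e)\}.$$
An inverted pair in two different zones is counted by exactly one value of $I$. An inverted pair inside one zone is counted by exactly one value of $J$. Hence $d(H,P)=\sum_e(I(e)+J(e))$, and $\Phi\ge0$. Initially $\Phi=0$.

The *amortized cost* of an operation is its cost to $H$ plus the change in $\Phi$. A swap in $H$ is *wrong* if it creates an inversion with $P$. The cost of a swap plus the change in $d(H,P)$ is 2 if the swap is wrong, and 0 otherwise. Adding an element to $S$ cannot increase $\Phi$. The next three lemmas treat the other operations.

**Lemma 0.10.** *A swap in $P$ has amortized cost at most 1.*

*Proof.* If the swap creates an inversion, $d(H,P)$ grows by one and no minimum decreases. If it removes one, $d(H,P)$ falls by one and the sum of the minima falls by at most one. □

**Lemma 0.11.** *If line 5 has actual cost $c$, its amortized cost is at most $P_t(e)+c/(2L)$.*

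*Proof.* Suppose $g\in G\setminus G'$ passes $w$. Then $w\notin G$, since $G'$ lies behind $g$. As $w$ preceded $e$ in $H$, it follows $e$ in $P$, and so the swap is not wrong. The only wrong swaps are thus the $\delta$ swaps of $e$ with $G'$. They increase $\min\{I(e),J(e)\}$ by $\delta$, which pays for them.

After the move, all predecessors of $e$ in its zone of $H$ also precede it in $P$, and $J(e)\ge I(e)$. The access therefore costs
$$H(e)=P(e)+I(e)-J(e)\le P_t(e).$$

Now consider another element $w\in S$ of the zone. Its minimum can decrease only if it is passed. Suppose some $g\in G\setminus G'$ passes $w$. Then $w$ follows $e$ in $P$, and it was ahead of $G'$ and of $e$ in $H$. Every element counted by the new $J(e)$ is then counted by the new $J(w)$. Hence
$$J(w)\ge J(e)\ge I(e)\ge I(w),$$
and the minimum of $w$ has not decreased. If only $e$ passes $w$, the minimum decreases by at most one.

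In the head all minima are zero. Outside the head, Lemma 0.8 bounds the total decrease by $N_t/(4L)$. In that case $c>N_t$, because $c$ is at least the position of $e$ before the move. □

**Lemma 0.12.** *A transfer of $U$ that uses $c$ swaps has amortized cost at most $\frac2L\big(c+3\sum_{g\in U}I(g)\big)$, where $I$ is evaluated before the transfer.*

*Proof.* Let $U\subseteq Y_j$ and $\Gamma=\sum_{g\in U}I(g)$. Transferring a prefix makes no wrong swaps. In line 4 only $f$ makes wrong swaps. By (2), their number is at most
$$r(f)\le r(e)<I(e)\le I(f)\le\Gamma/L.$$

Also by (2), the minima of the elements of $U\cap S$ decrease by at most $\Gamma/L$ in total. For elements outside $Y_j$, the value $I$ is unchanged and $J$ does not decrease.

Let $w\in S\cap(Y_j\setminus U)$. All of $U$ precedes $w$ in $P$. So $I(w)$ is unchanged, and $J(w)$ decreases by the number of elements of $U$ that pass $w$. Call $w$ *short* if $J(w)<I(w)$ after the transfer. Only short elements have a smaller minimum than before.

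Fix $g\in U$. Suppose it passes $c_g$ elements, of which $i\ge1$ are short, and let $w$ be the last of these $i$ elements in $P$. Since $Y_j\setminus U$ is sparse, at least $iL$ of its elements precede $w$ in $P$. Fewer than $I(w)\le I(g)$ of them follow $w$ in $H$. The others precede $w$ in $H$, so $g$ passes them too. Thus
$$iL\le I(g)+c_g.$$
Summing over $g$, the minima of the short elements decrease by at most $(\Gamma+c)/L$. The amortized cost is at most twice the sum of the three bounds. □

**Lemma 0.13.** *$H(\sigma)\le(1+200/L)\,PRED(\sigma)$.*

*Proof.* Write $a=H(\sigma)$ and $p=PRED(\sigma)$. Let $\Sigma$ be the sum of the quantities $\Gamma$ over all transfers. Let $\nu(g)$ be the number of elements that are ever swapped with $g$ in $H$ or in $P$. Then $\sum_g\nu(g)\le2(a+p)$, and $I(g)\le\nu(g)$ at all times.

The first and last transfers of $g$ contribute at most $2\nu(g)$ to $\Sigma$. Consider any other transfer of $g$, say out of $Y_j$. It does not occur in line 1, which puts $g$ in the head for good. Also $g>2^j$, since $g$ came from a later zone.

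We have $N_t/4\le2^{j-3}$, so Lemma 0.8 gives $I(g)\le5\cdot2^{j-3}$. It also shows that at least $3\cdot2^{j-3}$ of the $2^{j-1}$ original members of $Y_j$ remain there after the transfer. These started ahead of $g$ and are now behind it, so $\nu(g)$ counts them. These sets are disjoint for different $j$, so all such transfers of $g$ contribute at most $2\nu(g)$. Therefore $\Sigma\le8(a+p)$.

Lemmas 0.10–0.12 and $\Phi\ge0$ now give
$$a\le p+\frac{2a+6\Sigma}{L}\le p+\frac{50}{L}(a+p).$$
Since $L\ge256$, the claim follows. □

The list $H$ may still be far from the initial list. The last pre-processing step corrects this.

**Lemma 0.14.** *There is a deterministic online algorithm $Q$ that is $(20\sqrt L,40L)$-tame and satisfies $Q(\sigma)\le(1+3/L)H(\sigma)$.*

*Proof.* Call step $t$ *cheap* if the total cost of $H$ through step $t$ is at most $N_t^2$. Step 0 is cheap. At a cheap step set $Q_t=H_t$. At any other step, let $\tau<t$ be the last cheap step and put
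$$V_t=\{g:H_\tau(g)\le4N_t\}\cup\{e_{\tau+1},\dots,e_t\}.$$
The list $Q_t$ consists of $V_t$ in the order of $H_t$, followed by the other elements in the order of $H_\tau$. By Lemma 0.8,
$$H_\tau(g)>4N_t\quad\text{implies}\quad H_\tau(g)<4g.\tag{3}$$

*Cost.* Use the potential $d(Q,H)$. The move of $H$ raises it by at most $d(H_{t-1},H_t)$, and swaps of $Q$ that remove inversions with $H_t$ have amortized cost zero. So a cheap step has amortized cost at most that of $H$.

At any other step, the set
$$V'=\{g:H_\tau(g)\le4N_t\}\cup\{e_{\tau+1},\dots,e_{t-1}\}$$
occupies the front of $Q_{t-1}$. If $e_t\notin V'$, move $e_t$ to just behind $V'$. By (3), this has amortized cost at most $8e_t$. Then sort $V_t$ as in $H_t$, and access $e_t$ at a position of at most $H_t(e_t)$.

Within a phase with budget $B$, the steps that are not cheap form a suffix and share the same $\tau$. Each element is therefore charged at most once in the phase, and by (1) the charges total at most $8B$. If $B$ is the budget of the last phase containing such a step, then $H(\sigma)>4LB$. All charges together are at most $\frac43\cdot8B\le3H(\sigma)/L$.

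*Tameness.* At a cheap step, $Q_t(e)\le2e+2N_t$ and $d(Q_t,Q_0)\le N_t^2$. At any other step, (1) gives $|R_t|\le\sqrt{2B_t}\le N_t$. Hence $|V_t|\le5N_t$ and $Q_t(e)\le2e+7N_t$. If a pair is inverted between $Q_t$ and $H_\tau$, its later element in $H_\tau$ belongs to $V_t$. By (1) and (3),
$$d(Q_t,Q_0)\le N_t^2+\sum_{g\in V_t}(H_\tau(g)-1)\le N_t^2+8N_t^2+4B_t\le40LB_t.$$
Finally, suppose $B\ge B_t$ and $\sum_{e\in U}e\le B$. Then $|U|\le\sqrt{2B}$, so
$$\sum_{e\in U}Q_t(e)\le2B+14\sqrt{2L}\,B\le20\sqrt L\,B.\qquad\square$$

*Proof of Theorem 0.9.* Let $L$ be the least power of 4 that is at least $1000/\epsilon$. Apply Lemma 0.5, with $\epsilon/3$ in place of $\epsilon$, to the algorithm $Q$ of Lemma 0.14. The smoothness is at most
$$(1+200/L)(1+3/L)(1+\epsilon/3)\le1+\epsilon.$$
The clock ends at $C\le2\,OPT(\sigma)$. The deterministic robustness is $O(\sqrt L/\epsilon+L)=O(1/\epsilon^{3/2})$. For the randomized algorithm $\rho=\sqrt L$, so $\lceil\log_\rho(3/\epsilon)\rceil\le2$ and the robustness is $O(L)=O(1/\epsilon)$. □

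## Lower Bounds

Throughout this section $ALG$ is $(1+\epsilon)$-smooth, its lists are $A_t$, and $\epsilon$ is sufficiently small. Inversions are taken between $A_t$ and $P_t$. Let $ALG_t$ and $PRED_t$ be the costs through step $t$, and define the *excess*
$$\mathcal E_t=ALG_t+d(A_t,P_t)-PRED_t.$$
We first show that smoothness keeps the excess small.

**Lemma 0.15.** *If $n\ge3$, then $\mathbb E[\mathcal E_t]\le\epsilon(PRED_t+n^2)$. This also holds in the model where predictions make only free swaps.*

*Proof.* Extend the input by requesting each element twice in a row, in the order of $P_t$. Let $PRED$ use the move-to-front rule, so that it pays $2n+\binom n2\le n^2$ more.

$ALG$ pays $2n$, plus a cost for each pair: one for each swap of the pair, and one for each access to a member that is behind the other. Suppose $u$ precedes $v$ in $P_t$. From the second access to $u$ through the first access to $v$, the pair costs at least 1. If it is inverted at time $t$, it costs at least 1 more by the end of the first access to $u$. So $ALG$ pays at least $2n+\binom n2+d(A_t,P_t)$ more. Apply smoothness to the extended input. □

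The excess splits into *shares* of the pairs, each with two parts. The *movement part* is the number of swaps of the pair by $ALG$, minus the number by $PRED$, plus 1 if the pair is currently inverted. It is always even. The *access part* changes when a member is accessed while the pair is inverted. It gains 1 if that member precedes the other in $P_t$, and loses 1 otherwise.

**Lemma 0.16.** *Consider a pair and an interval of steps in which each member is requested at most once. Suppose that in this interval one of the following holds:*

- *$PRED$ does not swap the pair.*
- *$PRED$ swaps it once, and at each of these requests the requested member precedes the other in $P_t$.*

*Then the share of the pair grows by at least the number of these accesses at which it is inverted, minus 2 if it is inverted at the start.*

*Proof.* Suppose the pair is not inverted at the start. The change in the movement part is even and at least $-1$, so it is nonnegative. An access can contribute $-1$ only in the first case, and only once. Then $ALG$ has swapped the pair, so the movement part grows by at least 2, which gives the claim.

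If the pair is inverted at the start, prepend a fictitious swap by $ALG$ that creates the inversion. This swap contributes 2. □

We begin with predictions that make no paid swaps. Bounds of the same orders are stated by Azar et al. We include proofs because we need both in the standard cost model and for this class of predictions.

**Theorem 0.17.** *Even if predictions make no paid swaps, the robustness is at least $1+1/\epsilon$ for deterministic algorithms and at least $(1-o(1))\log_2(1/\epsilon)$ for randomized ones.*

*Proof.* Let $PRED$ keep the initial list.

Against a deterministic algorithm, make $T$ requests, each to the last element of its current list. It pays at least $nT$, so $PRED(\sigma)\ge nT/(1+\epsilon)$. The positions of an element in the initial list and in its reverse sum to $n+1$. Reversing the list once therefore gives
$$OPT(\sigma)\le n^2+(n+1)T-\frac{nT}{1+\epsilon}.$$
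Let $T\to\infty$ and then $n\to\infty$.

Against a randomized algorithm, take $n=\lceil\log_2^2(1/\epsilon)\rceil$ and request element $n$ exactly $T=\lfloor\log_2(1/(2\epsilon n))\rfloor\le n$ times. Put $g_t=n-\mathbb E[A_t(n)]$ and $G_t=g_1+\dots+g_t$. Then $\mathbb E[\mathcal E_t]\ge2g_t-G_t$. Lemma 0.15 gives $G_t\le2G_{t-1}+2\epsilon n^2$, so $G_T\le2^T\cdot2\epsilon n^2\le n$. The algorithm pays at least $(T-1)n$ in expectation, while $OPT(\sigma)\le n+T$. □

With paid swaps, a few requests can force a large rearrangement.

**Theorem 0.18.** *For arbitrary predictions, every randomized algorithm has robustness $\Omega(1/\epsilon)$.*

*Proof.* Take an integer $k\ge1/\epsilon$ and let $s=\lceil72\epsilon k\rceil\le73\epsilon k\le k$. The initial list consists of blocks $W,G,D$ of sizes $k,k,s$. In the first step $PRED$ rearranges them as $G,D,W$, and it never moves again. Request each element of $D$ once.

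We have $PRED(\sigma)\le(k+s)^2\le n^2\le9k^2$. By Lemma 0.15, the expected final excess is at most $18\epsilon k^2\le sk/4$. By Lemma 0.16, the excess is at least the sum, over the requests, of the number of inversions involving the requested element.

By Markov's inequality, with probability at least $1/2$ some requested element has fewer than $k/2$ inversions when accessed. At that moment more than $k/2$ elements of $G$ precede it in $A_t$, and more than $k/2$ elements of $W$ follow it. So $ALG$ has made at least $k^2/4$ swaps. Thus $\mathbb E[ALG(\sigma)]\ge k^2/8$, while $OPT(\sigma)\le sn\le219\epsilon k^2$. □

Against a deterministic algorithm, the adversary can first push the initial front of the list far back. It then uses these elements, which are cheap for $OPT$, to force one rearrangement after another.

**Theorem 0.19.** *For arbitrary predictions, every deterministic algorithm has robustness $\Omega(1/\epsilon^{3/2})$.*

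*Proof.* Let $\eta=1/200$, and let $q$ be the largest integer with $2\epsilon4^q\le\eta^2$. Take an even integer $z\ge1/\epsilon$, and put $n=2^qz$ and $m=n-z$. Then $m/z=\Theta(1/\sqrt\epsilon)$ and, for small $\epsilon$,
$$2\epsilon n^2\le\eta^2z^2,\qquad m\ge80z,\qquad2n\le z^2.$$
Let $Z=\{1,\dots,z\}$, and let $W$ be the set of the other $m$ elements. Divide $W$ into blocks $D_i=\{k_i+1,\dots,2k_i\}$ for $1\le i\le q$, where $k_i=2^{i-1}z$. Since $ALG$ is deterministic, we may build the input adaptively.

*Part 1: pushing $Z$ back.* There are $q$ stages. In the first step of stage $i$, $PRED$ moves $D_i$ to the front, keeping its order. We request the elements of $D_i$ once each, in decreasing order, until a request is *compliant*. This means that the requested element has fewer than $\eta k_i$ inversions when accessed. That request ends the stage.

In this part $PRED$ pays at most $n^2/2$ for swaps and at most $n^2/2$ for accesses. By Lemma 0.15, the excess never exceeds $\eta^2z^2$. Lemma 0.16 applies to every pair, so all shares are nonnegative, and we obtain two facts.

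(a) The numbers of inversions of the requested elements, taken at their accesses, sum to at most $\eta^2z^2$.

(b) At most $\eta^2z^2/2$ pairs in $Z\times W$ are swapped more than once by $ALG$. Indeed, such a pair has movement part at least 2 and a nonnegative access part.

By (a), a stage has at most $\eta z$ noncompliant requests, so it ends before its block is exhausted. Keeping the initial list costs at most $2k_i$ per request in stage $i$. By (a), this is at most $2\eta z^2$ over all noncompliant requests. Over the compliant ones it is at most $2n$.

Let $v_i$ be the element of the compliant request in stage $i$. Let $G_i$ consist of $v_i$ and the elements of $D_i$ ahead of it in $ALG$'s list at that access. Then
$$|G_i|\ge k_i-\eta z-\eta k_i\ge(1-2\eta)k_i.$$
Say that $u\in Z$ *escapes* in stage $i$ if this is the first stage at whose end $u$ precedes $v_i$ in $ALG$'s list. Fewer than $\eta z$ elements escape in stage 1.

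Suppose $u$ escapes in stage $i\ge2$. At the end of stage $i-1$ it was behind all of $G_{i-1}$. By compliance, it is now ahead of all but $\eta k_i$ of them. So it belongs to at least
$$(1-2\eta)k_i/2-\eta k_i\ge k_i/4\ge z/2$$
of the pairs in (b). At most $\eta^2z$ elements escape in this way, and hence at most $2\eta z$ escape in total.

At the end of Part 1, $Z$ is at the back of $PRED$'s list. If $(u,w)\in Z\times W$ is inverted then, either $u$ escaped, or $w$ lies in no $G_i$, or the pair is counted in (b). So the number of inverted pairs in $Z\times W$ is at most
$$2\eta zm+2\eta zm+\eta^2z^2/2\le5\eta zm.\tag{4}$$

*Part 2: requesting $Z$.* For $u=1,\dots,z$, make the following step $t$. The set $W\cup\{1,\dots,u-1\}$ occupies the front of $P_{t-1}$. $PRED$ arranges it in the reverse of its order in $A_{t-1}$. It then moves $u$ forward until exactly $m/2$ elements of $W$ precede it. We request $u$.

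Keeping the initial list in both parts shows that
$$OPT(\sigma)\le2\eta z^2+2n+z^2\le3z^2.$$

Call the step *lossy* if $u$ is inverted with at least $m/4$ elements of $W$ when accessed. In a step that is not lossy, more than $m/4$ elements of $W$ precede $u$ in both $A_t$ and $P_t$, and more than $m/4$ follow it in both. These two sets were in the opposite order in $A_{t-1}$, so the step costs $ALG$ at least $m^2/16$. If at least $z/2$ steps are not lossy, then $ALG(\sigma)\ge zm^2/32\ge zm/(32\epsilon)$.

Suppose instead that at least $z/2$ steps are lossy. Once both members of a pair belong to the reversed set, neither is requested again, and $PRED$ swaps the pair only when it agrees with $A_{t-1}$. From then on its share does not decrease. This covers the pairs inside $W$ throughout Part 2.

Every other pair has the form $\{u,w\}$ with $u\in Z$ and $w\in W\cup\{1,\dots,u-1\}$. Lemma 0.16 applies to it from the start of Part 2 through the request to $u$, and afterwards its share does not decrease. The excess is nonnegative at the start of Part 2. By (4), the final excess satisfies
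$$\mathcal E\ge\frac z2\cdot\frac m4-10\eta zm-2\binom z2\ge\frac{zm}{16}.$$
Since $\mathcal E\ge0$, we have $PRED(\sigma)\le ALG(\sigma)+n^2$. Lemma 0.15 then gives $\mathcal E\le\epsilon(ALG(\sigma)+2n^2)$, and so
$$ALG(\sigma)\ge\frac{zm}{16\epsilon}-\frac{\eta^2z^2}{\epsilon}\ge\frac{zm}{32\epsilon}.$$
In both cases, $ALG(\sigma)/OPT(\sigma)\ge m/(96\epsilon z)=\Omega(1/\epsilon^{3/2})$. □

## Discussion and Open Problems

We determined the order of the best robustness compatible with $(1+\epsilon)$-smoothness, with and without randomization. It is $\log(1/\epsilon)$ and $1/\epsilon$ when the prediction makes few paid swaps, and $1/\epsilon$ and $1/\epsilon^{3/2}$ when it is unrestricted. Some questions remain.

- What are the leading constants? In particular, is $(1+o(1))\log_2(1/\epsilon)$ achievable when the prediction makes only free swaps?
- What is the optimal robustness when the prediction may make $\lambda\cdot OPT(\sigma)$ paid swaps, as a function of both $\lambda$ and $\epsilon$?
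- Our analysis counts only accesses and swaps. Can Algorithm 2 be implemented in time nearly proportional to the cost of the prediction?

## References

Ali, Z. 2026. The Price of Near-Perfect Consistency in Online Metric Matching with Predictions. arXiv:2608.08653.

Angelopoulos, S.; Dürr, C.; Jin, S.; Kamali, S.; and Renault, M. 2020. Online Computation with Untrusted Advice. In *ITCS*.

Antoniadis, A.; Coester, C.; Eliáš, M.; Polak, A.; and Simon, B. 2020. Online Metric Algorithms with Untrusted Predictions. In *ICML*.

Azar, Y.; Lewkowicz, S.; and Suriyanarayana, V. 2025. List Update with Prediction. In *AAAI*.

Bentley, J. L.; and McGeoch, C. C. 1985. Amortized Analyses of Self-Organizing Sequential Search Heuristics. *Communications of the ACM*, 28(4): 404–411.

Blum, A.; and Burch, C. 2000. On-line Learning and the Metrical Task System Problem. *Machine Learning*, 39(1): 35–58.

Christianson, N.; Shen, J.; and Wierman, A. 2023. Optimal Robustness-Consistency Tradeoffs for Learning-Augmented Metrical Task Systems. In *AISTATS*, PMLR 206: 9377–9399.

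Eliáš, M.; Kaplan, H.; Mansour, Y.; and Moran, S. 2024. Learning-Augmented Algorithms with Explicit Predictors. arXiv:2403.07413.

Karlin, A. R.; Manasse, M. S.; McGeoch, L. A.; and Owicki, S. 1994. Competitive Randomized Algorithms for Nonuniform Problems. *Algorithmica*, 11(6): 542–571.

Kumar, R.; Purohit, M.; and Svitkina, Z. 2018. Improving Online Algorithms via ML Predictions. In *NeurIPS*.

Reingold, N.; and Westbrook, J. 1996. Off-line Algorithms for the List Update Problem. *Information Processing Letters*, 60(2): 75–80.

Sleator, D. D.; and Tarjan, R. E. 1985. Amortized Efficiency of List Update and Paging Rules. *Communications of the ACM*, 28(2): 202–208.
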